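\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}_0}

\begin{document}

\title{Transmit without Coordination: The Price of Decoupling Power and Covariance in MIMO--OFDM Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A MIMO--OFDM transmitter in a changing radio environment has two things to learn: how to divide its power among subcarriers, and how to shape its signal on each of them. We ask whether these tasks can be left to separate controllers, each of which sees only the gradient of the rate with respect to its own variable. The augmented exponential learning policy of Mertikopoulos and Belmega is of this kind, but we show that, contrary to its stated guarantee, it can have linear regret. We then determine what separation costs. If the power controller may send $B$ bits to the covariance controllers over $T$ slots, the best worst-case regret per unit of signal-to-noise ratio that a deterministic policy can guarantee is of order $\sqrt T\log(2+T/(B+1))$. Thus, controllers that never communicate lose exactly a factor $\log T$, and the usual $\sqrt T$ guarantee requires a control link of positive rate. The upper bound is attained by an explicit, efficient policy whose regret depends only logarithmically on the numbers of subcarriers and antennas.
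\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{nlicensed} users of the radio spectrum have no say in the conditions under which they transmit. Licensed users appear and leave without notice, and the interference that they cause need not follow any statistical model. A secondary user with several antennas (MIMO) and several subcarriers (OFDM) must therefore keep adjusting its transmit profile. A standard measure of its success is its \emph{regret}, the throughput lost relative to the best fixed profile in hindsight.

Mertikopoulos and Belmega \cite{MB14} approached this problem by splitting it in two. They wrote the signal covariance on each subcarrier as a power level times a matrix of unit trace, and gave a no-regret rule for each factor when the other is held fixed. Their augmented exponential learning (AXL) policy runs the two rules side by side, each driven by its own partial gradient.

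Such a design is attractive because power control and precoding could then be carried out by different modules, or at different ends of the link. A precoder that measures the channel downstream of the power amplifier obtains precisely its own partial gradient. However, it cannot tell a drop in power from a fade, and the rate is not jointly concave in the two factors. This raises the question that we study here: \emph{can separate power and covariance controllers achieve no regret together, and how much must the first tell the second?}

To the best of our knowledge, this question has not been considered. Later work on online covariance design \cite{SMT15,YN15} updates the unnormalized covariance matrix as a single variable. Counterfactual regret minimization \cite{ZJBP07} does combine local learners, but it gives each of them a gradient from which the weight chosen upstream has been divided out. Our information pattern is closer to that of uncoupled dynamics in games \cite{HMC03}. The nearest regret bounds concern losses that become convex after a change of variables. Under a compatibility condition on that change, online gradient descent has regret $O(T^{2/3})$ \cite{GLH22}, and in fact $O(\sqrt T)$ \cite{BKP26}; without the condition its regret can be linear \cite{BKP26}. These results concern one algorithm, and do not say what separate learners can achieve in general.

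We first observe that AXL does not settle the matter, because the departure of a single licensed user can leave it with linear regret. We then show that the optimal regret of separate controllers has order $\sqrt T\log T$, and that $B$ bits of communication reduce this to $\sqrt T\log(2+T/(B+1))$.

For the upper bound, we design a power controller that earns \emph{negative} regret whenever its allocation fluctuates, on any time scale. We pair it with a covariance controller whose loss from not knowing the power level is bounded by the same fluctuations. The idea of letting a master algorithm's negative regret pay for its subordinates comes from \cite{ALNS17}. Our power controller mixes past posteriors \cite{BW02} on all dyadic scales (see also \cite{KP11}). Our covariance controller combines regret matching \cite{HMC00} for time-weighted regret \cite{BM07} with a multiscale expansion of the comparator, as in \cite{ZCP23}; its treatment of constraints and of unknown gradient sizes adapts devices from \cite{CO18} and \cite{Cut19}. In the lower bound, the logarithm comes from the singular values of the partial-sum matrix, as it does in private continual counting \cite{HUU23}.

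\subsection*{Paper Outline and Summary of Results}

Section~\ref{sec:model} defines decoupled policies and gives the counterexample to AXL. Section~\ref{sec:components} presents the two controllers. In Section~\ref{sec:full}, we combine them (Theorem~\ref{thm:upper}) and show that no policy has a better dependence on $T$ and $B$ (Theorem~\ref{thm:lower}). All proofs are in the appendix.

\section{System Model}\label{sec:model}

Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_r$ is the Schatten $r$-norm of a matrix, and $\log$ is the natural logarithm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{The Network Model}

We use the model of \cite{MB14}. A secondary user with total power $P$ transmits over $K\ge2$ subcarriers in slots $t=0,\dots,T-1$, where $T\ge2$. On subcarrier $k$ it may use $m_k$ spatial dimensions. We number the subcarriers so that $m=m_1=\max_km_k$, and assume $m\ge2$. The signal covariance on subcarrier $k$ is $\mathbf P_k=Pq_kQ_k$, where
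\[
q\in\cX=\Big\{q:\ 0\le q_k\le c_k,\ \sum\nolimits_kq_k=1\Big\},\qquad
Q_k\in\mathcal D_k=\{Q\in\mathbb C^{m_k\times m_k}:\ Q\succeq0,\ \tr Q=1\}.
\]
The caps $c_k>0$ protect the licensed users and satisfy $\sum_kc_k\ge1$. The user's rate is
\[
\Phi(\mathbf P;t)=\sum\nolimits_k\log\det\big[I+H_k(t)\mathbf P_kH_k(t)^\dagger\big].
\]
The effective (interference-whitened) channels $H_k(t)$ are arbitrary subject to $\|H_k(t)\|^2\le M$, so $PM$ bounds the signal-to-noise ratio (SNR). In the negative results, the receiver is taken to have at least $m$ antennas.

At the profile in use, the gradient of $\Phi$ with respect to $\mathbf P_k$ is $MA_k(t)$, where
\[
A_k=M^{-1}H_k^\dagger\big[I+H_k\mathbf P_kH_k^\dagger\big]^{-1}H_k,\qquad 0\preceq A_k\preceq I.
\]
Up to the factor $PM$, the partial gradients with respect to $q_k$ and $Q_k$ are then
\begin{equation}\label{eq:partials}
v_k(t)=\tr[A_k(t)Q_k(t)],\qquad V_k(t)=q_k(t)A_k(t).
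\end{equation}

\subsection{Decoupled Policies and Regret Minimization}

The regret against a fixed profile $\mathbf P^*_k=Pq_k^*Q_k^*$ is $\Reg_T(\mathbf P^*)=\sum_t[\Phi(\mathbf P^*;t)-\Phi(\mathbf P(t);t)]$. Since $\Phi$ is concave in $\mathbf P$, we have $\Reg_T\le PM\Lin_T$, where the \emph{linearized regret} is
\begin{align}
\Lin_T(\mathbf P^*)&=\sum_t\sum_k\tr\big[A_k(t)\big(q_k^*Q_k^*-q_k(t)Q_k(t)\big)\big]\notag\\
&=\sum_t\langle v(t),q^*-q(t)\rangle+\sum_kq_k^*\sum_t\tr\big[A_k(t)(Q_k^*-Q_k(t))\big].\label{eq:split}
\end{align}

\begin{definition*}
Let $B\ge0$ be an integer. A \emph{$B$-bit policy} consists of deterministic rules of the following form.
\begin{enumerate}
\item Before slot $t$, the power controller chooses $q(t)$ and a (possibly empty) message as functions of $v(0),\dots,v(t-1)$. At most $2^B$ message sequences can occur over the horizon.
\item The $k$-th covariance controller chooses $Q_k(t)$ as a function of $V_k(0),\dots,V_k(t-1)$ and the messages sent so far.
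\end{enumerate}
The rules may depend on $T$ and on all the constants of the model. A $0$-bit policy is called \emph{decoupled}.
\end{definition*}

The difficulty is visible in \eqref{eq:split}. A covariance controller is charged for its regret with respect to $A_k=V_k/q_k$, so its slots are weighted by numbers $1/q_k(t)$ that it does not know.

In the absence of caps, AXL is the decoupled policy
\begin{equation}\tag{AXL}
q_k(t)\propto\exp\Big(\eta_t\sum\nolimits_{s<t}v_k(s)\Big),\qquad
Q_k(t)\propto\exp\Big(\eta_t\sum\nolimits_{s<t}V_k(s)\Big),\qquad
\eta_t=\frac{\eta PM}{\sqrt{t+1}}.
\end{equation}
Theorem~1 of \cite{MB14} asserts that its regret is $O(\sqrt T)$. This is not the case.

\begin{proposition}\label{prop:AXL}
Let $K=m_1=m_2=2$ and $P=M=1$. For every $\eta>0$, there are a channel sequence that changes only once and a profile $\mathbf P^*$ for which AXL has $T^{-1}\Reg_T(\mathbf P^*)\to\log(256/243)>0$.
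\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:AXL}.\end{IEEEproof}

\begin{remark}
The argument in \cite[Appendix~D]{MB14} requires $\Phi$ to be jointly concave in $(q,Q)$. The results there on each component alone do not rely on this. If the covariance controllers know $q_k(t)$, the repair is immediate: they accumulate $A_k$ in place of $V_k$, and \eqref{eq:split} gives $O(\sqrt T)$ regret as in \cite{ZJBP07}. Our subject is what can be done without that knowledge.
\end{remark}

\section{Power Allocation and Signal Covariance Control}\label{sec:components}

Both controllers use the same division of time. Fix an integer $L\ge1$, let $\ell=2^L$, and assume in this section that $\ell$ divides $T$. A \emph{block} is a set of slots $[j2^h,(j+1)2^h)$ with $0\le h\le L$, and a \emph{frame} is a block of length $\ell$.

The \emph{parent} $\pi(t)$ of a slot $t\ge1$ is $0$ if $\ell$ divides $t$. Otherwise, it is obtained by erasing the lowest nonzero binary digit of $t$, so that $[\pi(t),t)$ is the left half of a block. The set $\cA(t)=\{t,\pi(t),\pi(\pi(t)),\dots,0\}$ has at most $L+2$ elements. We measure the fluctuations of a positive sequence $x$ by its \emph{roughness}
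\begin{equation}\label{eq:rough}
\cE(x)=\sum_{t<T,\ \ell\nmid t}\min\Big\{1,\ \log^2\frac{x(t)}{x(\pi(t))}\Big\}.
\end{equation}
This is a truncated quadratic variation of $\log x$, added up over $L$ time scales.

\subsection{The OFDM Component: Profiting from Fluctuations}

The power controller takes an exponential step in every slot. Whenever a block ends, it also moves slightly back towards the allocation with which that block began.

\medskip\noindent\textbf{Algorithm 1} (parameters $L$ and $\eta>0$). Let $\alpha=1/(L+1)$ and $q_k(0)=\min\{c_k,\nu_0\}$, with $\nu_0$ chosen so that $q(0)\in\cX$. Starting from $q(0)$, apply the procedure \textsc{Run} to the frames in order, passing each output on as the next input. For a block $J$ and an input $p\in\cX$, \textsc{Run}$(J,p)$ is defined as follows.
\begin{enumerate}
\item If $J=\{t\}$, use $q(t)=p$, observe $v(t)$, and return $p^+_k=\min\{c_k,\nu p_ke^{\eta v_k(t)}\}$, with $\nu$ chosen so that $p^+\in\cX$.
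\item If $J$ has left half $J_0$ and right half $J_1$, let $p'=\textsc{Run}(J_0,p)$ and $p''=\textsc{Run}(J_1,p')$, and return $(1-\alpha)p''+\alpha p$.
\end{enumerate}

\begin{proposition}\label{prop:power}
Suppose that $|v_k(t)|\le1$ for all $k$ and $t$. For every $q^*\in\cX$, we have $\sum_kq_k^*\log(1/q_k(0))\le\log K$ and
\begin{equation}\label{eq:power}
\sum_t\langle v(t),q^*-q(t)\rangle\le\frac{e\log K}{\eta}+2\eta T-\frac1{e\eta(L+1)}\sum_kq_k^*\,\cE(q_k).
\end{equation}
Moreover, if $s\le t$ lie in a frame whose first slot is $a$, then
\begin{equation}\label{eq:speed}
q_k(t)\ge e^{-1-2\eta(t-s)}q_k(s),\qquad
\Big|\log\frac{q_k(t)}{q_k(a)}\Big|\le2\eta(t-a),\qquad
q_k(t)\ge e^{-2\eta t}q_k(0).
\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:power}.\end{IEEEproof}

\begin{remark}
The negative term in \eqref{eq:power} is weighted by the \emph{benchmark} allocation $q^*$, exactly like the last term of \eqref{eq:split}. It is therefore available even for a subcarrier that receives almost no power.
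\end{remark}

\subsection{The MIMO Component: Learning under Unknown Weights}

We now fix a subcarrier and drop its index. Let $r=2\lceil\log m\rceil$ and $\phi(Y)=\frac12\|Y\|_r^2$ for Hermitian $Y$, so that $\nabla\phi(Y)=Y^{r-1}/\|Y\|_r^{r-2}$ and $\nabla\phi(0)=0$. We write $Z=Z^+-Z^-$ for the decomposition of a Hermitian matrix into its positive and negative parts.

The controller keeps a score matrix $Y_{s,i}$ for each slot $s$ and each possible size $2^i$ of the unknown weight. It also keeps a running estimate $b$ of the size of its gradients.

\medskip\noindent\textbf{Algorithm 2} (parameters $L$, $\eta$ and $x_0\in(0,1]$). Start with $b=x_0$ and all $Y_{s,i}=0$. In slot $t$:
\begin{enumerate}
\item Let $\cI=\{i\in\mathbb Z:\ i\ge0,\ 2^ib\le12\}$. For $i\in\cI$, let $Z_i=\sum_{s\in\cA(t)}\nabla\phi(Y_{s,i})$, and let $\Pi_i$ be the orthogonal projector onto the range of $Z_i^-$.
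\item Let $X=\sum_{i\in\cI}2^iZ_i^+$. Use $Q(t)=X/\tr X$ (or the normalized identity if $X=0$), and observe $V(t)$.
\item If $\|V(t)\|>b$, \emph{skip} this step. Otherwise, let $G=V(t)-\tr[V(t)Q(t)]\,I$, and add $D_i(t)=2^i(G+\|G\|\,\Pi_i)$ to $Y_{s,i}$ for all $s\in\cA(t)$ and $i\in\cI$.
\item Replace $b$ by $e^{-2\eta}\max\{b,2\|V(t)\|\}$.
\end{enumerate}

\medskip
Given Hermitian inputs $V(t)$, call a sequence $x(t)\in(0,1]$ \emph{admissible} if:
\begin{enumerate}
\item[(i)] $\|V(t)\|\le x(t)$ for all $t$;
\item[(ii)] $x(t)=x_0$ in the first slot of every frame;
\item[(iii)] $x(t)\ge e^{-1-2\eta(t-s)}x(s)$ for all $s\le t$.
\end{enumerate}

\begin{proposition}\label{prop:cov}
For all admissible sequences $x$ and all $Q^*\in\mathcal D$ simultaneously, Algorithm~2 satisfies
\begin{equation}\label{eq:cov}
\sum_t\frac{\tr[V(t)(Q^*-Q(t))]}{x(t)}\le100\sqrt{r(L+2)T\,\big(1+8\cE(x)\big)}+6\eta T+3\log\frac2{x_0}.
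\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:cov}.\end{IEEEproof}

\section{Learning in the Full MIMO--OFDM Problem}\label{sec:full}

\subsection{No Regret with Little or No Communication}

The loss in \eqref{eq:cov} grows like the square root of the roughness, while the gain in \eqref{eq:power} is linear in it. Their sum is thus bounded regardless of how the power fluctuates. We take $\eta=L^{-1}\sqrt{\log K/(T\log m)}$ and combine the controllers in one of two ways.
\begin{itemize}
\item \emph{Without a link}, there is a single frame, with $L=\lceil\log_2T\rceil$. Controller $k$ runs Algorithm~2 on $V_k(t)$ with $x_0=q_k(0)$.
\item \emph{With a link}, the frames are shorter. At the first slot $a$ of each new frame, the power controller reports the change in each of the integers $n_k=\lceil\eta^{-1}\log q_k(a)\rceil$. Controller $k$ runs Algorithm~2 on $e^{-1/2-\eta n_k}V_k(t)$ with $x_0=e^{-1/2}$.
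\end{itemize}

\begin{theorem}\label{thm:upper}
For every $B\ge0$, one of these policies is a $B$-bit policy such that, for all channel sequences and all profiles $\mathbf P^*$,
\begin{equation}\label{eq:upper}
\Reg_T(\mathbf P^*)\le C\,PM\sqrt{T\log K\log m}\;\min\Big\{\log T,\ \log\Big(K+\frac{KT}B\Big)\Big\}.
\end{equation}
For $B=0$, the minimum is read as $\log T$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

\begin{remark}
The policy without a link needs only a common clock. If $T$ is unknown, restarting all controllers on epochs of doubling length preserves \eqref{eq:upper}.
\end{remark}

\begin{remark}
The proof of Proposition~\ref{prop:cov} uses only the indices $i$ with $2^i<2/\min_tx(t)$, so the others may be deleted. With a link, three indices remain. Without one, we have $x(t)=q_k(t)\ge\alpha^Le^{-2\eta}q_k(0)$ (Appendix~\ref{app:power}). Each covariance controller therefore needs a number of eigendecompositions per slot that is polylogarithmic in $T/q_k(0)$.
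\end{remark}

\begin{remark}
Our bound on $\Lin_T$ holds for arbitrary Hermitian $A_k(t)$ of norm at most $1$. Suppose that the gradients $MA_k$ are measured with conditionally unbiased Hermitian errors of norm at most $\Sigma$, and that \eqref{eq:partials} is formed from the measurements divided by $M+\Sigma$. Taking expectations then gives \eqref{eq:upper} for the expected regret, with $M+\Sigma$ in place of $M$.
\end{remark}

\subsection{The Limits of Decoupled Learning}

We now show that the logarithm in \eqref{eq:upper} cannot be removed. With exact arithmetic, the exponent of a tiny power level could carry an arbitrarily long message. We exclude this by a very weak limit on the dynamic range.

\begin{assumption}\label{as:range}
Every nonzero power fraction $q_k(t)$ is at least $e^{-T}$.
\end{assumption}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Suppose that there are no caps ($c_k\ge1$ for all $k$) and that $PM\le c/\sqrt T$. For every $B$-bit policy that satisfies Assumption~\ref{as:range}, there are a channel sequence and a profile $\mathbf P^*$ such that
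\[
\Reg_T(\mathbf P^*)\ge c\,PM\sqrt T\,\log\Big(2+\frac T{B+1}\Big).
\]
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{app:width} and~\ref{app:lower}.\end{IEEEproof}

The idea is that any power controller with small regret can be steered along a typical path of a random walk. Many such paths produce the same messages. Nature shows the covariance controller pure noise, and selects among these paths the one that weights this noise least favorably.

By \eqref{eq:speed}, the policies of Theorem~\ref{thm:upper} satisfy Assumption~\ref{as:range} for large $T$. We thus obtain the exact price of decoupling.

\begin{corollary*}
Fix $K,m\ge2$, with no caps. Let $\mathcal R(T,B)$ be the infimum of the numbers $R$ such that, for all $P$ and $M$, some $B$-bit policy satisfying Assumption~\ref{as:range} guarantees $\Reg_T\le PM\cdot R$. As $T\to\infty$, uniformly in $B$,
\[
\mathcal R(T,B)=\Theta\Big(\sqrt T\,\log\Big(2+\frac T{B+1}\Big)\Big).
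\]
\end{corollary*}

In particular, for any fixed $\varepsilon>0$, sending $T^{1-\varepsilon}$ bits gives the same order $\sqrt T\log T$ as sending nothing. The order $\sqrt T$ is attainable if and only if $B=\Omega(T)$.

\begin{remark}
Guarantees of the form $PM\cdot R$ are those considered in \cite{MB14}, and their worst case is the low-SNR regime of Theorem~\ref{thm:lower}. The same is true of the usual $\sqrt T$ benchmark: at a fixed SNR and dimension, the rate is exp-concave, so a single joint controller can attain logarithmic regret \cite{HAK07}.
\end{remark}

\section{Conclusions}

Power allocation and covariance shaping can be learned separately, although running two standard no-regret rules side by side does not suffice. With suitable rules, separation costs a factor $\log T$, and a control link carrying $\rho$ bits per slot, $1/T\le\rho\le1/2$, reduces this factor to $\log(1/\rho)$. Both orders are optimal.

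Our bounds match in $T$ and $B$ only, and we have not tried to optimize their constants. We leave open the exact dependence on $K$ and $m$, the price of decoupling at a fixed SNR, and the effect of randomization or two-way communication.

\appendix[Technical Proofs]

\subsection{Linear Regret under AXL}\label{app:AXL}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:AXL}]
The numbers $u_s=\exp(-\eta s/(15\sqrt{s+1}))$ are summable. Choose $t_0$ with $\eta\sum_{s\ge t_0}u_s\le\log(3/2)$. Let $H_1(t)=I$ for all $t$. Let $H_2(t)=0$ for $t<t_0$ and $H_2(t)=\diag(1,0)$ afterwards.

Then $Q_1(t)=I/2$ and $v_1(t)=1/(1+q_1(t)/2)\ge2/3$. Also, $Q_2(t)=\diag(\rho_t,1-\rho_t)$ for some $\rho_t$, with $v_2(t)\le\rho_t$ and $0\preceq V_2(t)\preceq\diag(q_2(t),0)$. We claim that $\rho_t\le3/5$ for all $t$. If this holds before slot $t$, then $v_1-v_2\ge1/15$ in those slots, so $q_2(s)\le u_s$ for $s\le t$. Since $V_2(s)=0$ for $s<t_0$, we get
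\[
\log\frac{\rho_t}{1-\rho_t}\le\eta\sum_{t_0\le s<t}q_2(s)\le\log\frac32,
\]
which proves the claim by induction. Hence $q_2(t)\to0$, and the rate of AXL tends to $2\log(3/2)$. The profile that gives power $1/3$ to each of the three usable modes has rate $3\log(4/3)$ from slot $t_0$ on. The difference is $\log(256/243)$.
\end{IEEEproof}

\subsection{Online Power Allocation}\label{app:power}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:power}]
All inputs and outputs of \textsc{Run} are points of $\cX$ with positive coordinates. For a block $J$, let $\delta_k(J)$ be the logarithm of the ratio of the $k$-th coordinates of its output and its input. Put $\beta=1-\alpha$, and note that $\beta^L\ge1/e$.

\emph{Initial point.} The number $\log\nu_0-\log q_k(0)$ is nonnegative, and it is positive only if $q_k(0)=c_k\ge q_k^*$. Multiplying by $q_k^*-q_k(0)$ and summing gives
\[
\sum\nolimits_kq_k^*\log(1/q_k(0))\le\sum\nolimits_kq_k(0)\log(1/q_k(0))\le\log K.
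\]

\emph{One slot.} Write $p=q(t)$, $v=v(t)$ and $\delta=\delta(\{t\})$. The sum $\sum_k\min\{c_k,\nu p_ke^{\eta v_k}\}$ is at most $1$ for $\nu=e^{-\eta}$ and at least $1$ for $\nu=e^\eta$. We may thus take $\nu\in[e^{-\eta},e^\eta]$, which gives $|\delta_k|\le2\eta$. As above, $\eta v_k+\log\nu-\delta_k$ is nonnegative, and positive only if $p_k^+=c_k$. Hence $\langle\eta v-\delta,q^*-p^+\rangle\le0$. Pinsker's inequality gives $\langle\delta,p^+\rangle\ge\frac12\|p^+-p\|_1^2$, so
\begin{equation}\label{eq:slot}
\eta\langle v,q^*-p\rangle\le\langle\delta,q^*\rangle-\langle\delta,p^+\rangle+\eta\|p^+-p\|_1\le\langle\delta,q^*\rangle+\eta^2/2.
\end{equation}

\emph{One mixing step.} Fix $k$ and a block $J$ with halves $J_0,J_1$. Let $d=\delta_k(J)$ and $d'=\delta_k(J_0)+\delta_k(J_1)$, so that $e^d=\beta e^{d'}+\alpha$. Then $1=\beta e^{d'-d}+\alpha e^{-d}\ge\beta(1+d'-d)+\alpha e^{-d}$, and therefore
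\begin{equation}\label{eq:mix}
d\ge\beta d'+\alpha(e^{-d}-1+d)\ge\beta d'+\frac\alpha e\min\{1,d^2\}.
\end{equation}
The last step holds because $(e^{-d}-1+d)/d^2$ is decreasing and equals $1/e$ at $d=1$, while $e^{-d}-1+d$ is increasing for $d\ge1$.

\emph{Summation.} Applying \eqref{eq:mix} recursively within a frame $F$ yields
\[
\delta_k(F)\ge\beta^L\Big[\sum_{t\in F}\delta_k(\{t\})+\frac\alpha e\sum_{J\subseteq F,\ |J|\ge2}\min\{1,\delta_k(J)^2\}\Big].
\]
The sum of $\delta_k(F)$ over all frames telescopes and is at most $\log(1/q_k(0))$. If $\ell\nmid t$, the block $[\pi(t),t)$ has input $q(\pi(t))$ and output $q(t)$. These blocks are distinct, and those of length one contribute at most $4\eta^2T$ to $\cE(q_k)$. Consequently,
\[
\sum_t\delta_k(\{t\})\le e\log\frac1{q_k(0)}-\frac\alpha e\big(\cE(q_k)-4\eta^2T\big).
\]
We multiply by $q_k^*$, sum over $k$, and use \eqref{eq:slot}. Since $4\alpha/e+1/2\le2$, this proves \eqref{eq:power}.

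\emph{Speed.} In a mixing step, $d$ lies between $0$ and $d'$, so $|\delta_k(J)|\le2\eta|J|$ by induction. Suppose that $t$ lies in a block with first slot $a$. Then $[a,t)$ is a union of at most $L$ consecutive left halves of distinct lengths, each of which passes its output on unchanged. This gives the second inequality in \eqref{eq:speed}, for any block. Including the preceding frames gives the third. Since $\delta_k(J)\ge\log\alpha$ when $|J|\ge2$, we also obtain $q_k(t)\ge\alpha^Le^{-2\eta}q_k(a)$.

Finally, let $s<t$ lie in one frame, and let $a'$ be the first slot of the right half of the smallest block that contains both. The passage from $q(s)$ to $q(a')$ consists of complete blocks that partition $[s,a')$ and of at most $L$ further mixing steps. Each of the latter multiplies a coordinate by at least $\beta$. Hence $q_k(a')\ge e^{-1-2\eta(a'-s)}q_k(s)$. Together with $q_k(t)\ge e^{-2\eta(t-a')}q_k(a')$, this proves the first inequality.
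\end{IEEEproof}

\subsection{Online Signal Covariance Control}\label{app:cov}

We use the smoothness of Schatten norms \cite{BCL94,KSST12}: for $r\ge2$ and Hermitian $Y,D$,
\begin{equation}\label{eq:smooth}
\phi(Y+D)\le\phi(Y)+\tr[\nabla\phi(Y)D]+\tfrac{r-1}2\|D\|_r^2.
\end{equation}
For our choice of $r$, we have $\|D\|_r^2\le m^{2/r}\|D\|^2\le e\|D\|^2$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:cov}]
Let $b(t)$ and $\cI(t)$ be the values of $b$ and $\cI$ in step 1 of slot $t$. Set $D_i(t)=0$ if step 3 is skipped or $i\notin\cI(t)$.

\emph{Skipped slots.} By (i)--(iii),
\begin{equation}\label{eq:b}
b(t)=\max\Big\{e^{-2\eta t}x_0,\ \max_{s<t}2e^{-2\eta(t-s)}\|V(s)\|\Big\}\le2e\,x(t)\le6x(t).
\end{equation}
Every slot multiplies $b$ by at least $e^{-2\eta}$, and a skipped slot by at least $2e^{-2\eta}$. If $N$ slots are skipped, then $2^Ne^{-2\eta T}x_0\le b(T)\le2$. Each of them contributes at most $2$ to the left side of \eqref{eq:cov}, for a total of at most $6\eta T+3\log(2/x_0)$.

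\emph{Size of the scores.} In any other slot,
\[
\sum_{i\in\cI(t)}\tr[Z_iD_i(t)]=\sum_{i\in\cI(t)}2^i\big(\tr[GZ_i^+]-\tr[GZ_i^-]-\|G\|\tr Z_i^-\big)\le\tr[GX]=0,
\]
because $X$ is a multiple of $Q(t)$ and $\tr[GQ(t)]=0$. Moreover, $\|D_i(t)\|\le4\cdot2^ib(t)$, so $\sum_i\|D_i(t)\|^2\le\frac43\cdot48^2=3072$. We sum \eqref{eq:smooth} over $s\in\cA(t)$, over $i$ and over $t$. The final scores then satisfy
\begin{equation}\label{eq:scores}
\sum_{s,i}\|Y_{s,i}\|_r^2\le3072\,e\,(r-1)(L+2)T\le10^4\,r(L+2)T.
\end{equation}

\emph{Expansion of the weights.} Write $w\ge1$ as $2^j(1+\tau)$ with $j\ge0$ an integer and $0\le\tau<1$. Define $f_j(w)=1-\tau$, $f_{j+1}(w)=\tau$, and $f_i(w)=0$ for all other $i$. Then $w=\sum_i2^if_i(w)$, and $f_i(w)>0$ implies $2^i<2w$. As a function of $\log w$, the probability vector $f(w)$ is continuous and has Euclidean speed at most $2\sqrt2$. Hence
\[
\|f(w)-f(w')\|_2^2\le8\min\{1,\log^2(w/w')\}.
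\]
Put $F(t)=f(1/x(t))$. By \eqref{eq:b}, $F_i(t)>0$ implies $i\in\cI(t)$. Let $h(0)=F(0)$ and $h(s)=F(s)-F(\pi(s))$ for $s\ge1$. By (ii), $h$ vanishes at the positive multiples of $\ell$. Therefore
\begin{equation}\label{eq:expand}
F(t)=\sum_{s\in\cA(t)}h(s),\qquad\sum_s\|h(s)\|_2^2\le1+8\cE(x).
\end{equation}
In a slot that is not skipped, we have $\tr[V(t)(Q^*-Q(t))]=\tr[GQ^*]$, and $2^i\tr[GQ^*]\le\tr[D_i(t)Q^*]$ for $i\in\cI(t)$. These slots thus contribute at most
\[
\sum_{t,i}F_i(t)\tr[D_i(t)Q^*]=\sum_{s,i}h_i(s)\tr[Y_{s,i}Q^*]
\]
to the left side of \eqref{eq:cov}. Since $|\tr[YQ^*]|\le\|Y\|_r$, the result follows from \eqref{eq:scores}, \eqref{eq:expand} and the Cauchy--Schwarz inequality.
\end{IEEEproof}

\subsection{The Full MIMO--OFDM Problem}\label{app:upper}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Since $\Lin_T\le2T$ always holds, we may assume $\log K\le T$. We use the policy with a link only when $\ell\le T$ and $\eta\ell\le1/4$. For either policy, we complete the last frame with zero channels. This leaves the regret unchanged and gives a horizon $T'\le2T$ divisible by $\ell$.

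Without a link, the sequence $x=q_k$ is admissible by \eqref{eq:speed}, and $V_k/x=A_k$.

With a link, let $x(t)=e^{-1/2}q_k(t)/q_k(a)$, where $a$ is the first slot of the frame of $t$. By \eqref{eq:speed}, $x(t)\in[1/e,1]$, which gives (iii), and (ii) is clear. The input of Algorithm~2 divided by $x(t)$ equals $q_k(a)e^{-\eta n_k}A_k(t)$, and the scalar factor here lies in $[e^{-\eta},1]$. So (i) holds, and replacing this matrix by $A_k(t)$ changes the left side of \eqref{eq:cov} by at most $2\eta T'$. Also, $\cE(x)=\cE(q_k)$, because \eqref{eq:rough} only compares slots of the same frame.

Let $\Gamma=10^4r(L+2)T'$. In both cases, \eqref{eq:split} and Propositions~\ref{prop:power} and~\ref{prop:cov} give
\[
\Lin_T\le\frac{e\log K}\eta+10\eta T'+3\log(2eK)+\sum_kq_k^*\Big[\sqrt{\Gamma(1+8\cE(q_k))}-\frac{\cE(q_k)}{e\eta(L+1)}\Big].
\]
For all $E\ge0$ and $\lambda>0$, we have $\sqrt{8\Gamma E}-E/\lambda\le2\lambda\Gamma$. Each bracket is therefore at most $\sqrt\Gamma+2e\eta(L+1)\Gamma$. With $r\le5\log m$ and our choice of $\eta$, we obtain
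\begin{equation}\label{eq:L}
\Lin_T\le CL\sqrt{T\log K\log m}.
\end{equation}
The policy without a link thus attains the first term of the minimum in \eqref{eq:upper}.

For $B\ge1$, let $L$ be the least positive integer with $\ell=2^L\ge(3KT/B)^2$, so that $L\le C\log(2+KT/B)$. Since $|\delta_k(F)|\le2\eta\ell$ for a frame $F$, each reported change in $n_k$ is an integer in $[-2\ell,2\ell]$. The initial values are known in advance, and fewer than $T/\ell$ reports are sent. They require at most $K(T/\ell)\log_2(4\ell+1)\le3KT/\sqrt\ell\le B$ bits. If $\ell\le T$ and $\eta\ell\le1/4$, then \eqref{eq:L} gives the second term of the minimum. Otherwise, $T\le C\ell^2\log K$. In that case $\log T\le C\log(K+KT/B)$, and the policy without a link suffices.
\end{IEEEproof}

\subsection{Large Sets of Random Walk Paths}\label{app:width}

Let $\mu$ be the standard Gaussian measure on $\mathbb R^T$, and let $S$ be the partial-sum matrix, $(S\gamma)_t=\sum_{u\le t}\gamma_u$. We use three known facts.
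\begin{enumerate}
\item[F1)] The singular values of $S$ are $\lambda_j=\big(2\sin\frac{(2j-1)\pi}{4T+2}\big)^{-1}$, $j=1,\dots,T$ (see, e.g., \cite{HUU23}). In particular, $\lambda_j\ge T/(\pi j)$ for all $j$, and $\lambda_j\le T/j$ for $j\ge2$.
\item[F2)] A probability measure on a Euclidean space can be coupled with the standard Gaussian so that the mean squared distance is at most twice its relative entropy with respect to that Gaussian \cite{Tal96}.
\item[F3)] If $\epsilon$ is uniform on $\{\pm1\}^T$, $\mathcal U\subset\mathbb R^T$ is bounded and $\varphi$ is $1$-Lipschitz, then $\ex\sup_{u\in\mathcal U}\sum_t\epsilon_t\varphi(u_t)\le\ex\sup_{u\in\mathcal U}\sum_t\epsilon_tu_t$ \cite[Lemma~26.9]{SSBD14}.
\end{enumerate}

\begin{lemma}\label{lem:width}
Let $n\ge1$ be an integer, and let $\Omega\subset\mathbb R^T$ be a bounded Borel set with $\mu(\Omega)\ge e^{-n}$. For $\epsilon$ uniform on $\{\pm1\}^T$,
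\[
\ex\sup_{\gamma\in\Omega}\langle\epsilon,S\gamma\rangle\ge\frac T4\log\frac Tn-2T.
\]
\end{lemma}

\begin{IEEEproof}
The left side is nonnegative, so we may assume $n<T$. Let $S=\sum_j\lambda_ja_jb_j^\top$ be a singular value decomposition. Take $\zeta\sim\mu$, let $\epsilon$ be its vector of signs, and put $\zeta'_j=\langle a_j,\zeta\rangle$. Then $\zeta'\sim\mu$, $\ex\langle a_j,\epsilon\rangle^2=1$ and $\ex[\langle a_j,\epsilon\rangle\zeta_j']=\sqrt{2/\pi}$.

Let $\mu'$ be the law of $(\langle b_j,\gamma\rangle)_j$ when $\gamma\sim\mu(\cdot\mid\Omega)$. Its relative entropy with respect to $\mu$ is at most $n$. We construct a vector $\chi\sim\mu'$ in two stages. First, we draw $(\chi_j)_{j\le n}$ from its marginal law, independently of $\zeta$. Given these coordinates, we couple the conditional law of $(\chi_j)_{j>n}$ with $(\zeta'_j)_{j>n}$ as in F2. The chain rule for relative entropy gives $\ex\sum_{j>n}(\chi_j-\zeta_j')^2\le2n$.

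Since $\sum_j\chi_jb_j\in\Omega$ almost surely, the expected supremum is at least $\sum_j\lambda_j\ex[\langle a_j,\epsilon\rangle\chi_j]$. The terms with $j\le n$ vanish by independence. By the Cauchy--Schwarz inequality and F1, the remaining terms add up to at least
\[
\sqrt{\frac2\pi}\sum_{j>n}\lambda_j-\Big(2n\sum_{j>n}\lambda_j^2\Big)^{1/2}\ge\frac T4\log\frac{T+1}{n+1}-\sqrt2\,T\ge\frac T4\log\frac Tn-2T.
\]
This proves the lemma.
\end{IEEEproof}

\subsection{The Lower Bound}\label{app:lower}

We first let nature choose the gradients directly, and then realize them by channels.

\begin{proposition}\label{prop:linear}
Consider a $B$-bit policy that satisfies Assumption~\ref{as:range}, with no caps. Suppose that $\Lin_T(\mathbf P^*)\le R$ for all $\mathbf P^*$ whenever nature, having seen the current profile, chooses matrices $0\preceq A_k(t)\preceq I/2$. Then $R\ge c\sqrt T\log(2+T/(B+1))$.
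\end{proposition}

\begin{IEEEproof}
\emph{Step 1: Nature's moves.} Let $\Lambda=\diag(1,-1,\dots,-1)$ have size $m$. Put $x_t=q_1(t)$ and $y_t=\tr[\Lambda Q_1(t)]\in[-1,1]$. Call slot $t$ \emph{low} if $x_t<1/4$, and define
\[
\theta_t=\begin{cases}1/16,&x_t\ge1/4,\\ 2^{\lfloor\log_2x_t\rfloor}/4,&0<x_t<1/4,\\ 0,&x_t=0.\end{cases}
\]
A slot is low exactly when $\theta_t\ne1/16$. Let $a_t=\theta_t/x_t$, with $a_t=1/4$ if $x_t=0$, so that $a_t\in[1/16,1/4]$.

Nature picks a sign $s_t$ and a number $g_t\in[-1,1]$. In low slots it takes $g_t=0$, and every term containing $g_t$ is read as zero. It then plays
\[
A_1(t)=a_tI+\frac{g_t}{32x_t}(\Lambda-y_tI),\qquad A_k(t)=\Big(a_t-\frac{s_t}{16}\Big)I\quad(k\ge2).
\]
Since $\|\Lambda-y_tI\|\le2$, these matrices lie between $0$ and $I/2$. The resulting observations are
\begin{equation}\label{eq:views}
v_1(t)=a_t,\qquad v_k(t)=a_t-\frac{s_t}{16}\quad(k\ge2),\qquad V_1(t)=\theta_tI+\frac{g_t}{32}(\Lambda-y_tI).
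\end{equation}
Hence $x_t$, $\theta_t$ and the messages up to slot $t$ are functions of $s_0,\dots,s_{t-1}$ alone. In particular, they do not depend on $g$.

For $\omega\in\{0,1\}$, let $U_\omega=\frac1{16}\sum_ts_t(\omega-x_t)$. When $g=0$, $U_1$ and $U_0$ are the linearized regrets against full power on subcarriers $1$ and $2$, respectively. So $U_0,U_1\le R$ for every sign sequence. For general $g$, we compare with full power on subcarrier $1$ and on its first or second antenna. By \eqref{eq:split}, this gives, for both choices of sign,
\begin{equation}\label{eq:pm}
U_1+\frac1{32}\sum_t\frac{g_t(\pm1-y_t)}{x_t}\le R.
\end{equation}
Independent uniform signs have $\ex U_0=0$, so
\begin{equation}\label{eq:base}
R\ge\ex\max\{U_0,U_1\}=\tfrac1{32}\ex\Big|\sum\nolimits_ts_t\Big|\ge c\sqrt T.
\end{equation}
We may therefore assume that $T$ exceeds a suitable absolute constant, that $B<T$, and that $R\le\sqrt T\log T$.

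\emph{Step 2: Steering the power.} Let $\omega$ be uniform on $\{0,1\}$, and let $\gamma\sim\mu$ be independent of it. Set $\sigma=1/(8\sqrt T)$, $\xi_t=\gamma_t+(2\omega-1)\sigma$ and $W_t=\sum_{u\le t}\xi_u$. By Bayes' rule,
\[
z_t:=\mathbb P(\omega=1\mid\xi_0,\dots,\xi_t)=\big(1+e^{-2\sigma W_t}\big)^{-1}.
\]
Take $s_t=1$ if $z_t\ge x_t$ and $s_t=-1$ otherwise, and let $\Delta=\sum_t|z_t-x_t|$. Both $s_t$ and $x_t$ are functions of $\xi_0,\dots,\xi_t$, so $\ex U_\omega=\ex\Delta/16$. It follows that the nonnegative variables $\Delta$ and $R-U_\omega$ have means at most $16R$ and $R$.

From now on, we condition on $\omega=1$. This at most doubles the two means, and it makes $W$, $z$, $s$ and $x$ Borel functions of $\gamma$. The process $2\sigma W_t$ has total drift $1/32$ and final variance $1/16$. By Kolmogorov's maximal inequality, $\max_t|2\sigma W_t|\le17/32<\log2$ with probability at least $3/4$. Applying Markov's inequality to $\Delta$ and to $R-U_1$, we find that, with probability at least $1/2$,
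\begin{equation}\label{eq:good}
\Delta\le256R,\qquad R-U_1\le16R,\qquad z_t\in[1/3,2/3]\ \text{ for all }t.
\end{equation}

\emph{Step 3: Fixing the messages.} Under \eqref{eq:good}, every low slot has $|z_t-x_t|\ge1/12$, so there are at most $3072R$ low slots. By Assumption~\ref{as:range}, $\theta_t$ takes at most $2T$ values in a low slot. Hence at most $(1+2T^2)^{3072R}$ sequences $\theta$ occur under \eqref{eq:good}, along with at most $2^B$ message sequences.

Let $n=B+\lceil T^{2/3}\rceil$. Since $R\le\sqrt T\log T$ and $T$ is large, the pigeonhole principle gives a Borel set $\Omega$ with $\mu(\Omega)\ge e^{-n}$ on which \eqref{eq:good} holds and both $\theta$ and the messages are constant. This set is bounded, by the last condition in \eqref{eq:good}.

\emph{Step 4: Feeding noise to the covariance controller.} For $\gamma\in\Omega$ and $\epsilon\in\{\pm1\}^T$, let nature use the signs $s$ determined by $\gamma$. In a slot that is not low, let it use
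\[
g_t=\begin{cases}\epsilon_t/(1-y_t),&y_t\le0\quad\text{(a \emph{noise} slot)},\\ -1,&y_t>0\quad\text{(a \emph{push} slot)}.\end{cases}
\]
By \eqref{eq:views}, Step 3 and induction on $t$, the observations of the first covariance controller are the same for all $\gamma\in\Omega$. Thus $y_t$ and the type of slot $t$ depend only on $\epsilon_0,\dots,\epsilon_{t-1}$, and the number $N$ of push slots depends only on $\epsilon$. By \eqref{eq:pm} and \eqref{eq:good},
\begin{equation}\label{eq:both}
\sum_t\frac{g_t(\pm1-y_t)}{x_t}\le512R\qquad\text{for all }\gamma\in\Omega\text{ and all }\epsilon.
\end{equation}
Let $\epsilon$ be uniform. Take the minus sign in \eqref{eq:both}, and fix any $\gamma\in\Omega$. Each push slot contributes at least $1$, and the total contribution of the noise slots has mean zero. Hence $\ex N\le512R$.

Now take the plus sign. A noise slot contributes $\epsilon_t/x_t\ge\epsilon_t/z_t-12|z_t-x_t|$. A push slot contributes at least $-4\ge\epsilon_t/z_t-7$. A low slot contributes $0\ge\epsilon_t/z_t-36|z_t-x_t|$. Therefore $\sum_t\epsilon_t/z_t\le512R+36\Delta+7N$ for all $\gamma\in\Omega$ and all $\epsilon$. Since $N$ does not depend on $\gamma$,
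\begin{equation}\label{eq:sup}
\ex\sup_{\gamma\in\Omega}\sum_t\frac{\epsilon_t}{z_t}\le(512+36\cdot256+7\cdot512)R=13312R.
\end{equation}

\emph{Step 5: Conclusion.} We have $\sigma W_t=-\frac12\log(1/z_t-1)$, which is a $1$-Lipschitz function of $1/z_t\in[3/2,3]$. Also, $W_t=(S\gamma)_t+\sigma(t+1)$, and the deterministic term has mean zero against $\epsilon$. By \eqref{eq:sup}, F3 and Lemma~\ref{lem:width},
\[
13312R\ge\sigma\ex\sup_{\gamma\in\Omega}\langle\epsilon,S\gamma\rangle\ge\frac{\sqrt T}{32}\Big(\log\frac Tn-8\Big).
\]
Finally, $n\le3\max\{B,T^{2/3}\}$ and $B+1\le T$ imply $T/n\ge\frac13(T/(B+1))^{1/3}$. Adding a sufficiently large multiple of \eqref{eq:base} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
We may assume $PM\le1$. Given the current profile and a matrix $0\preceq A_k\preceq I/2$, set
\[
N_k=MA_k^{1/2}\mathbf P_kA_k^{1/2},\qquad H_k=\sqrt M\,(I-N_k)^{-1/2}A_k^{1/2},
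\]
adding zero rows for any further receive antennas. Then $\|N_k\|\le1/2$ and $\|H_k\|^2\le M$. Moreover, $I+H_k\mathbf P_kH_k^\dagger=(I-N_k)^{-1}$, so this channel has gradient exactly $MA_k$. Since the policy is deterministic, every play of nature in Proposition~\ref{prop:linear} arises from a channel sequence that can be fixed in advance.

For these channels, $\Phi(\mathbf P^*;t)-\Phi(\mathbf P(t);t)=\sum_k\log\det(I+E_k)$, where $E_k=MA_k^{1/2}(\mathbf P_k^*-\mathbf P_k)A_k^{1/2}$. We have $\|E_k\|\le PM/2\le1/2$ and $\sum_k\|E_k\|_1\le PM$. The inequality $\log(1+u)\ge u-u^2$, valid for $|u|\le1/2$, gives
\[
\Lin_T(\mathbf P^*)\le\frac{\Reg_T(\mathbf P^*)}{PM}+\frac{PMT}2.
\]
Let $R'$ be the supremum of $\Reg_T(\mathbf P^*)/(PM)$ over all channel sequences and profiles. Proposition~\ref{prop:linear} applies with $R=R'+PMT/2$. If $PM\sqrt T$ is below a small enough absolute constant, then $PMT/2$ is at most half of the resulting lower bound, and the theorem follows.
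\end{IEEEproof}

\end{document}
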